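\documentclass[reqno]{amsart}
\usepackage{amssymb,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\N}{\mathcal N}
\newcommand{\HH}{\mathcal H}
\newcommand{\X}{\mathbf X}
\newcommand{\K}{\mathbf K}
\newcommand{\V}{\mathbf V}
\newcommand{\W}{\mathbf W}
\newcommand{\uu}{\mathbf u}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\mathrm d}

\begin{document}

\title[ECF estimation of the GSB process]{Consistency and asymptotic
normality of ECF estimators of the GSB process: A short proof based on
high frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Empirical Characteristic Function (ECF) estimator of the Gaussian
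Split-BREAK (GSB) process of order $p$ is considered. A short proof is given
of the theorem of Stojanovi\'c, Milovanovi\'c and Jeli\'c that this estimator
is strongly consistent and asymptotically normal for every block length
$\ell\ge p+1$. All parameters are read off from the characteristic function
at high frequencies. Consistency then follows from the triangle inequality,
and normality from one orthogonality relation. The three regularity
conditions of the original statement are not needed. The published formula
for the joint characteristic function is also corrected.
\end{abstract}

\maketitle

\section{Introduction}

\citet{ES} introduced the STOPBREAK process for time series in which large
shocks have a lasting effect and small ones fade. In the Split-BREAK process
of \citet{SPP11,SPP15}, a threshold on the preceding innovation decides which
shocks persist. \citet{SMJ} studied its version with Gaussian innovations,
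\emph{the GSB process}, and estimated the parameters by \emph{the Empirical
Characteristic Function (ECF) method} of \citet{Feu} and \citet{KY}. Their
main result, Theorem~4.1, asserts strong consistency and asymptotic normality
under three regularity conditions.

The original proof goes through uniform convergence of the objective
function, a theorem on extremum estimators, convergence of a random Hessian
and a computation of the long-run covariance. For the identification of the
parameters it appeals to an analogy with linear moving averages. That step
needs an argument of its own, since the parameter space has dimension $p+2$
and autocovariances supply only $p+1$ equations. The general results of
\citet{KY}, \citet{DSK} and \citet{AFP} do not provide one, because they
assume identification.

The proof given here rests on one observation: an increment of the process is
a Gaussian variable plus an independent variable with an atom at zero. At
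high frequencies only the atom survives, and three limits give all the
parameters explicitly. The rest is a nearest-point argument in a Hilbert
space, which needs none of the four steps listed above. Its only
probabilistic tools are the strong law of large numbers and the central limit
theorem for bounded $m$-dependent sequences.

The nearest-point argument is classical (\citealp{Wol,Mil}); for its recent
use with time series, see \citet[Proposition 4.2]{AFP}. High frequencies have
been used in deconvolution to recover a noise level (\citealp{BM}) and the
mass of an atom (\citealp{EGS}). What is added here is that they also yield
the coefficients and the threshold of the GSB process, as well as the
regularity of the matrix in the limit law.

Section~\ref{sec:2} recalls the model. Its characteristic function (CF) and
the identification of its parameters are treated in Section~\ref{sec:3}. The
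main theorem is proved in Section~\ref{sec:4}, and Section~\ref{sec:5}
concludes.

\section{Split--MA process. Definition and basic properties}\label{sec:2}

The estimator is computed from the increments of the GSB process, so only
these need to be defined.

\begin{definition}
Let $(Z_t)_{t\in\mathbb Z}$ be independent $\N(0,1)$ variables, and put
$\varepsilon_t=\sigma Z_t$ and $I_t=I(|Z_{t-1}|\le a)$.
\emph{The Split--MA$(p)$ process} is
\begin{equation}\label{model}
X_t=\varepsilon_t-R_t,\qquad
R_t=\sum_{j=1}^p\alpha_jI_{t-j}\varepsilon_{t-j}.
\end{equation}
Its parameter is $\theta=(\alpha_1,\dots,\alpha_p,b,\sigma^2)'$, where
$b=P\{|Z_0|\le a\}$, and the parameter space is
$\Theta=[0,1]^p\times(0,1)\times(0,\infty)$.
\end{definition}

In the notation of \citet{SMJ}, $I_t=\theta_t$, $b=b_c$ and $c=\sigma^2a^2$.
They assume that the true coefficients satisfy $\sum_j\alpha_j=1$. We need
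only $\alpha=(\alpha_1,\dots,\alpha_p)\ne0$.

The map $b\mapsto a$ is a homeomorphism of $[0,1]$ onto $[0,\infty]$, smooth
on $(0,1)$. Thus \eqref{model} makes sense on
$\overline\Theta=[0,1]^{p+1}\times[0,\infty)$. We call
$\theta\in\overline\Theta$ \emph{trivial} if $\alpha=0$, $b\in\{0,1\}$ or
$\sigma=0$. For trivial $\theta$, the variable $X_0$ is centred Gaussian,
possibly with variance zero.

Two properties are immediate. First, $I_t$ and $R_t$ are measurable with
respect to the $\sigma$-field $\F_{t-1}$ generated by $(Z_s)_{s<t}$, and
$\varepsilon_t$ is independent of $\F_{t-1}$. Second, the block
$\X_t=(X_t,\dots,X_{t+\ell-1})'$ is a fixed function of
$Z_{t-p-1},\dots,Z_{t+\ell-1}$. Hence $(\X_t)$ is strictly stationary and
$m$-dependent, with $m=p+\ell$.

\section{Distributional properties and identification}\label{sec:3}

Let $\varphi(\uu;\theta)=E\exp(\ii\uu'\X_1)$, $\uu\in\R^\ell$, be the CF of a
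block. With $\nu$ the standard normal density, put
\[
H_1(v)=\int_{|z|\le a}\e^{\ii vz}\nu(z)\,\dd z,\qquad
H_0(v)=\int_{|z|>a}\e^{\ii vz}\nu(z)\,\dd z .
\]
These functions are real, even and analytic in $v\in\R$. One integration by
parts, and differentiation in the limits of integration, give
\begin{equation}\label{H}
|H_d^{(r)}(v)|\le\frac{C}{1+|v|}\quad(r=0,1,2),\qquad
\partial_aH_1=-\partial_aH_0=2\nu(a)\cos av,
\end{equation}
where $C$ does not depend on $a$.

\begin{theorem}\label{thm:cf}
Set $u_s=0$ for $s\notin\{1,\dots,\ell\}$. For $\theta\in\overline\Theta$,
\begin{equation}\label{cf}
\varphi(\uu;\theta)=\sum_{d_{-p},\dots,d_\ell\in\{0,1\}}\
\prod_{s=-p}^{\ell}H_{d_s}(v_s),\qquad
v_s=\sigma\Big(u_s-d_{s-1}\sum_{j=1}^p\alpha_ju_{s+j}\Big),
\end{equation}
where $v_{-p}=0$. In particular, $\varphi$ is continuous on
$\R^\ell\times\overline\Theta$ and smooth on $\R^\ell\times\Theta$, and
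$\varphi$ and $\nabla_\theta\varphi$ are real-analytic in $\uu$. Moreover,
$\nabla_\theta\varphi$ is bounded in $\uu$, uniformly for $\theta$ in compact
subsets of $\Theta$.
\end{theorem}

\begin{proof}
On the event that $I(|Z_s|\le a)=d_s$ for $-p\le s\le\ell$, we have
$\uu'\X_1=\sum_sv_sZ_s$. Independence of the $Z_s$ gives \eqref{cf}.

Now differentiate \eqref{cf} in $\theta$ and use \eqref{H}. The terms with
$\partial_a$ are bounded. The others are at most a constant times
$|\uu|\prod_s(1+|v_s|)^{-1}$. This is bounded too, because the linear map
$\uu\mapsto(v_1,\dots,v_\ell)$ is triangular with diagonal entries $\sigma$,
so that $|\uu|=O(\max_s|v_s|)$ locally uniformly in $\theta$.
\end{proof}

\begin{remark}
Formula \eqref{cf} replaces Eq.~(3.2) of \citet{SMJ}, whose derivation treats
$I_{t+1}$ as independent of $\varepsilon_t$. To see that they differ, take
$p=\alpha_1=\sigma=1$, $\uu=(u,u)'$ and $\gamma=\e^{-u^2/2}$. Then
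\[
\varphi(\uu;\theta)=\gamma\big[(1-b)(b+(1-b)\gamma)
+b(H_1(u)+\gamma H_0(u))\big],
\]
while their formula gives $\gamma(b+(1-b)\gamma)(1-b+b\gamma)$. The
difference $b\gamma(1-\gamma)(H_1(u)-b\gamma)$ is positive for small
$u\ne0$, since $E(Z_0^2\mid |Z_0|\le a)<1$. Their estimator is defined
through the true CF, their Eq.~(3.1), and it is this estimator that we study.
\end{remark}

The next statement is the key step.

\begin{theorem}\label{thm:id}
Let $\ell\ge p+1$ and let $\theta_0$ be non-trivial. If
$\theta\in\overline\Theta$ and
$\varphi(\cdot\,;\theta)\equiv\varphi(\cdot\,;\theta_0)$, then
$\theta=\theta_0$.
\end{theorem}

\begin{proof}
The CF determines the functions
\[
f(u)=E\,\e^{\ii uX_0},\qquad f_j(u)=E\big[X_j\e^{\ii uX_0}\big],
\quad 1\le j\le p,
\]
which are the values of $\varphi$ and $-\ii\,\partial\varphi/\partial u_{j+1}$
at $(u,0,\dots,0)'$. We compute them for a non-trivial parameter. We have
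$E(X_j\mid\F_0)=-\alpha_jI_0\varepsilon_0-Q_j$, where
$Q_j=\sum_{r>j}\alpha_rI_{j-r}\varepsilon_{j-r}$ is $\F_{-1}$-measurable.
Integrating out $\varepsilon_0$ gives
\begin{equation}\label{f}
f(u)=\e^{-\sigma^2u^2/2}\psi(u),\qquad
f_j(u)=-\e^{-\sigma^2u^2/2}\big[\ii u\sigma^2\alpha_j\chi(u)+\rho_j(u)\big],
\end{equation}
where $\psi$, $\chi$, $\rho_j$ denote $E[Y\e^{-\ii uR_0}]$ for
$Y=1$, $I_0$, $Q_j$, respectively.

Let $k$ be the number of non-zero $\alpha_j$, and let $A$ be the event that
$I_{-j}=0$ for all those $j$. It has probability $\kappa=(1-b)^k\in(0,1)$ and
is independent of $I_0$. Split the expectation according to the values of
$I_{-p},\dots,I_0$, as in the preceding proof. On $A$ we have $R_0=0$. On each
piece outside $A$, $R_0$ is a non-zero linear form in the $Z_s$, and $Y$ is
constant or linear. Hence
\begin{equation}\label{atom}
E\big[Y\e^{-\ii uR_0}\big]=E[Y;A]+\sum\beta\prod G(\lambda u).
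\end{equation}
Here the sum is finite, the coefficients $\beta$ do not depend on $u$, and
each product has at least one factor, with $G\in\{H_0,H_1,H_0',H_1'\}$ and
$\lambda$ one of the positive numbers $\sigma\alpha_j$. By \eqref{H} the
products vanish as $u\to\infty$. Thus $\psi\to\kappa$, $\chi\to b\kappa$,
and $\rho_j$ is bounded. Now \eqref{f} yields
\begin{equation}\label{limits}
\begin{gathered}
\sigma^2=-\lim_{u\to\infty}\frac{2\log f(u)}{u^2},\qquad
b\alpha_j=\lim_{u\to\infty}\frac{\ii f_j(u)}{\sigma^2uf(u)},\\
(1-b)^k=\lim_{u\to\infty}\e^{\sigma^2u^2/2}f(u).
\end{gathered}
\end{equation}
The first limit gives $\sigma^2$. The second gives $b\alpha$, and so $k$. The
third then gives $b$. Thus distinct non-trivial parameters have distinct CFs.
Finally, the third limit lies in $(0,1)$, whereas for a centred Gaussian $X_0$
it would be $0$, $1$ or $\infty$. So no trivial parameter has the CF of
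$\theta_0$.
\end{proof}

Differentiating the same identities gives the infinitesimal version.

\begin{theorem}\label{thm:rank}
Let $\ell\ge p+1$, and let $\theta_0\in\Theta$ have all $\alpha_j>0$. If
$w\in\R^{p+2}$ and $w'\nabla_\theta\varphi(\cdot\,;\theta_0)\equiv0$, then
$w=0$.
\end{theorem}

\begin{proof}
A dot denotes the derivative at $\theta_0$ in the direction $w$. The
\emph{mean} of a function $h$ is $\lim_{U\to\infty}U^{-1}\int_0^Uh(u)\,\dd u$.
Near $\theta_0$, the expansion \eqref{atom} holds with $k=p$ and smooth
coefficients. The derivative of a factor $G(\lambda u)$ is
\[
(\dot\lambda/\lambda)\,vG'(v)+\dot a\,\partial_aG(v),\qquad v=\lambda u .
\]
By \eqref{H} it is bounded. It has mean zero, since
$\int_0^UvG'(v)\,\dd v=UG(U)-\int_0^UG(v)\,\dd v=o(U)$ and $\partial_aG$ is a
multiple of $\cos av$ or $\sin av$. Undifferentiated factors tend to zero. By
the product rule, $\dot\psi$, $\dot\chi$ and $\dot\rho_j$ are therefore
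bounded, and $\dot\psi$, $\dot\chi$ have means $\dot\kappa$,
$\dot b\kappa+b\dot\kappa$.

By assumption $\dot f\equiv\dot f_j\equiv0$. The first identity in \eqref{f}
gives $\dot\psi=\sigma\dot\sigma u^2\psi$. As $\dot\psi$ is bounded and
$\psi\to\kappa>0$, we get $\dot\sigma=0$ and $\dot\psi\equiv0$. Taking means,
$0=\dot\kappa=-p(1-b)^{p-1}\dot b$, so $\dot b=0$. The second identity now
gives $\dot\alpha_j\chi+\alpha_j\dot\chi=\ii\dot\rho_j/(\sigma^2u)\to0$.
Taking means again, $\dot\alpha_jb\kappa=0$.
\end{proof}

\section{Parameter estimation by the ECF method}\label{sec:4}

A \emph{weight} is a measurable function $g\ge0$ on $\R^\ell$ with
$0<\int g<\infty$. Let $\HH$ be the space $L^2(g(\uu)\,\dd\uu)$ of complex
functions, with the real inner product
$\langle h_1,h_2\rangle=\operatorname{Re}\int h_1\overline{h_2}\,g\,\dd\uu$,
and write $\Phi(\theta)=\varphi(\cdot\,;\theta)\in\HH$. Given
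$X_1,\dots,X_T$, put $n=T-\ell+1$. The ECF and the objective function are
\[
\widetilde\varphi_T(\uu)=\frac1n\sum_{t=1}^n\e^{\ii\uu'\X_t},\qquad
S_T(\theta)=\|\Phi(\theta)-\widetilde\varphi_T\|^2 .
\]
\citet{SMJ} minimize $S_T$ over $\Theta$ in their theorem, and fix
$p=\alpha_1=1$ in their applications. To cover both, let $\Theta_*$ be either
$\Theta$ or $\{\theta\in\Theta:\sum_j\alpha_j=1\}$. In the second case we
eliminate $\alpha_p$, and gradients and interior points refer to the
remaining coordinates. In both cases all $\alpha_j$ are positive at an
interior point. \emph{The ECF estimator} $\hat\theta_T$ is any statistic that
minimizes $S_T$ over $\Theta_*$ whenever the minimum is attained.

For the true value $\theta_0$, put
$\xi_t(\uu)=\e^{\ii\uu'\X_t}-\varphi(\uu;\theta_0)$. With
$D(\theta)=\nabla_\theta\varphi(\cdot\,;\theta)$ and inner products taken
entry by entry, define
\[
\V=\langle D(\theta_0),D(\theta_0)'\rangle,\qquad
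\K_t=\langle D(\theta_0),\xi_t\rangle,\qquad
\W=\sum_{|h|\le m}E\,\K_0\K_h' .
\]

We use two standard facts. A real-analytic function on $\R^\ell$ that vanishes
on a set of positive measure vanishes identically (see \citealp{Mit}). For a
strictly stationary $m$-dependent sequence $(\K_t)$ of bounded centred
vectors, $n^{-1/2}\sum_{t=1}^n\K_t$ converges in law to
$\N(0,\sum_{|h|\le m}E\,\K_0\K_h')$ (\citealp{HR}).

\begin{theorem}\label{thm:main}
Let $\ell\ge p+1$, let $g$ be any weight, and let $\theta_0\in\Theta_*$ have
$\alpha\ne0$.
\begin{itemize}
\item[(a)] Almost surely, $S_T$ attains its minimum on $\Theta_*$ for all
large $T$, and $\hat\theta_T\to\theta_0$.
\item[(b)] If $\theta_0$ is an interior point of $\Theta_*$, then $\V$ is
positive definite and
\begin{equation}\label{clt}
\sqrt n\,(\hat\theta_T-\theta_0)\stackrel{d}{\longrightarrow}
\N(0,\V^{-1}\W\V^{-1}).
\end{equation}
\end{itemize}
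\end{theorem}

\begin{proof}
Let $\Delta_T=\widetilde\varphi_T-\Phi(\theta_0)=n^{-1}\sum_{t=1}^n\xi_t$.
For each $\uu$, $m$-dependence gives $E|\Delta_T(\uu)|^2\le(2m+1)/n$, and the
strong law along the residue classes modulo $m+1$ gives
$\Delta_T(\uu)\to0$ almost surely. Since $|\Delta_T|\le2$, Fubini's theorem
and dominated convergence yield
\begin{equation}\label{error}
\|\Delta_T\|\to0\ \text{ almost surely},\qquad
\sqrt n\,\|\Delta_T\|=O_P(1).
\end{equation}

(a) Let $\mathcal C$ be the closure of $\Theta_*$ in the compact space
$[0,1]^{p+1}\times[0,\infty]$, and set $\Phi=0$ where $\sigma^2=\infty$.
Integrating out $\varepsilon_\ell$ shows that
$|\varphi(\uu;\theta)|\le\e^{-\sigma^2u_\ell^2/2}$, so
$\Phi:\mathcal C\to\HH$ is continuous by dominated convergence. If
$\Phi(\theta)=\Phi(\theta_0)$ in $\HH$, these two analytic functions agree
everywhere. Their value at $\uu=0$ excludes $\sigma^2=\infty$, so
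$\theta=\theta_0$ by Theorem~\ref{thm:id}. By compactness,
$\|\Phi(\theta)-\Phi(\theta_0)\|$ is bounded away from zero outside each
neighbourhood of $\theta_0$.

Every minimizer $\theta$ of $S_T$ on $\mathcal C$ satisfies
\[
\|\Phi(\theta)-\Phi(\theta_0)\|\le
\|\Phi(\theta)-\widetilde\varphi_T\|+\|\Delta_T\|\le2\|\Delta_T\| .
\]
By \eqref{error}, almost surely all these minimizers converge to $\theta_0$.
As $\Theta_*$ is open and dense in $\mathcal C$, for large $T$ they are
exactly the minimizers on $\Theta_*$.

(b) If $w'\V w=\|w'D(\theta_0)\|^2=0$, then $w'D(\theta_0)\equiv0$ by
analyticity, and $w=0$ by Theorem~\ref{thm:rank}. So $\V$ is positive
definite.

By the gradient bound in Theorem~\ref{thm:cf} and dominated convergence,
$\Phi$ is a $C^1$ map into $\HH$ on a ball around $\theta_0$, with gradient
$D$. For large $T$, the minimizer $\hat\theta_T$ lies inside this ball, so
\[
\big\langle D(\hat\theta_T),\,
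\Phi(\hat\theta_T)-\Phi(\theta_0)-\Delta_T\big\rangle=0 .
\]
Writing the increment of $\Phi$ as an integral along a segment, we obtain
\[
\V_T\sqrt n\,(\hat\theta_T-\theta_0)=\frac1{\sqrt n}\sum_{t=1}^n\K_t
+\big\langle D(\hat\theta_T)-D(\theta_0),\sqrt n\,\Delta_T\big\rangle,
\]
where $\V_T=\int_0^1\langle D(\hat\theta_T),
D(\theta_0+s(\hat\theta_T-\theta_0))'\rangle\,\dd s\to\V$ almost surely. The
last term is $o_P(1)$ by (a) and \eqref{error}, and the normalized sum
converges in law to $\N(0,\W)$. This proves \eqref{clt}.
\end{proof}

\begin{remark}
Theorem~4.1 of \citet{SMJ} assumes (i) an eventual bound on the estimates of
$\sigma^2$, (ii) regularity of the Hessian of $S_T$ at $\theta_0$, and (iii)
that $D(\theta_0)D(\theta_0)'$ is non-zero and has a $g$-integrable majorant.
None of these is assumed above. If (ii) is understood to include the
regularity of $\V$, as in their proof, then Theorem~\ref{thm:rank} can be
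skipped. Their proof also takes $\theta_0$ to be interior, and tacitly takes
$g$ to be integrable. Their matrix $\W^2$ is our $\W$, once the factor
$n^{-2}$ in its definition is read as $n^{-1}$.
\end{remark}

\begin{remark}
The limit in \eqref{clt} is non-degenerate, and (b) covers every $\theta_0$
at which \eqref{clt} can hold. Neither fact is used above. Both follow from
the martingale decomposition of \citet{Gor}.

Take any $\theta_0\in\Theta_*$ and suppose that $w'\W w=0$. Write
$w'\K_t=F(\X_t)$, where
$F(\mathbf x)=\langle w'D(\theta_0),\e^{\ii\uu'\mathbf x}-\Phi(\theta_0)\rangle$
is bounded, and put $U_t=\sum_{h=1}^mE(w'\K_{t+h}\mid\F_{t+\ell-1})$. Then
$F(\X_t)+U_t-U_{t-1}$ is a stationary martingale difference. Its variance is
$w'\W w=0$, so $|\sum_{t=1}^nF(\X_t)|\le2m\sup|F|$ almost surely for all $n$.
The same bound holds under every $\theta\in\Theta_*$. Indeed, $X_t$ is
$\N(-R_t,\sigma^2)$ given $\F_{t-1}$, so the law of $(X_1,\dots,X_T)$ is
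always equivalent to Lebesgue measure. Taking expectations and letting
$n\to\infty$ gives
$\langle w'D(\theta_0),\Phi(\theta)-\Phi(\theta_0)\rangle=0$ on $\Theta_*$,
and differentiation gives $\V w=0$.

Thus, whenever $\V$ is invertible, $\V^{-1}\W\V^{-1}$ is positive definite.
At a boundary point of $\Theta_*$, the error in some estimated $\alpha_j$ has
a constant sign, so \eqref{clt} is impossible there.
\end{remark}

\section{Conclusion}\label{sec:5}

The limits \eqref{limits} express the parameters of the Split--MA$(p)$
process through the law of $p+1$ consecutive observations. With them, the
asymptotic theory of the ECF estimator reduces to the geometry of a nearest
point. For every integrable weight, the estimator is strongly consistent at
all non-trivial parameters and asymptotically normal at all interior ones.
In computations, the objective function should be evaluated with the CF
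\eqref{cf}.

\end{document}
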